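# The Redundancy of Centered Multi-resolution Quantizers on Finite Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-resolution quantizer, the cells of the finer quantizers subdivide those of the coarser ones. Li showed that the best rate-error tradeoff under asymptotic scale invariance is that of log-uniform cell sizes, and conjectured that no centered quantizer (interval cells, midpoint outputs) attains this distribution. We prove the conjecture and determine the order of the unavoidable loss, for every fixed error exponent $0<p\le\infty$.

Suppose that a centered multi-resolution quantizer must match the log-uniform error at every resolution, on every input interval at least $L$ steps long. Then the least number of extra bits is $\Theta(1/\log L)$. A new quantizer achieves this order, whereas Li's biased binary quantizer needs $\Omega(1/\sqrt{\log L})$ extra bits for every bias.

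Suppose instead that it is asymptotically scale-invariant, and that its cell size distribution on these intervals need only be within $\epsilon$ of the limit. Then the least asymptotic loss under maximum error is $(\log_2\log_2e-1/2+o(1))/\ln L$ bits, as $L\to\infty$ and then $\epsilon\to0$. For absolute and squared error, we determine the corresponding constant to within 3%.

## I. Introduction

A multi-resolution quantizer (MRQ) lets a stored number be requantized to a coarser step, with the same result as quantizing the original number. This is useful when data passes through links whose capacities are not known in advance. Repeated halving gives an MRQ, but its step can only change by factors of two. Li [1] introduced asymptotically scale-invariant MRQs, which behave alike at all steps, provided that the input is spread over a long enough interval.

Li proved that the rate-error tradeoff of such an MRQ is at best that of an ideal quantizer whose cell size at step $s$ is $s2^{-U}$, where $U\sim\mathrm{Unif}[0,1]$. The biased binary multi-resolution quantizer (BBMRQ) of [1], which always splits cells in a fixed proportion $\alpha:1-\alpha$, approaches this ideal for suitable $\alpha$ near $1/2$. Li conjectured that no centered MRQ reaches it [1, Conjecture 12].

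Now suppose that the input is uniform over a window of $L$ steps, and that an adversary chooses both the step and the position of the window. Call the fractional part of the binary logarithm of a cell's length its *phase*. The ideal tradeoff requires that cells be split into equal halves, and also that phases be uniformly distributed. These requirements conflict. Halving preserves phase, so the adversary can take one coarse cell as the window and find only one phase inside it. The quantizer must therefore pay for some unequal splits once in every $\log_2L$ generations.

We compute this payment. All of the following results concern centered MRQs.

- The conjecture holds, with a quantitative lower bound on the gap to the ideal tradeoff (Theorem 10 and Corollary 11).
- A new construction, the *harmonic multi-resolution quantizer* (HMRQ), matches the order of this bound. The leading constants agree for maximum error, and agree within 3% for absolute and squared error (Theorem 6(a)).
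- If the rate and error guarantees must hold on each window separately, the optimal loss is $\Theta(1/\log L)$ bits (Theorem 6(b)). The lower bound does not assume scale invariance.
- Under the same guarantees, the BBMRQ loses $\Omega(1/\sqrt{\log L})$ bits (Proposition 13). A loss of $\delta$ bits thus needs windows of $\exp(\Omega(\delta^{-2}))$ steps with the BBMRQ, while the optimum is $\exp(\Theta(\delta^{-1}))$.

Section II defines the two measures of loss, and Section III assigns a cost to a single split. Section IV states the main theorem and constructs the HMRQ. Section V contains the lower bounds.

### A. Previous Work

Successive refinement was studied by Equitz and Cover [2]. Multi-resolution quantizers for a known source were designed by Brunk and Farvardin [3], Dumitrescu and Wu [4], and Effros and Dugatkin [5]. The closest work is that of Li [1], from which we take the model and the use of the key renewal theorem to prove scale invariance. That paper does not relate the gap to the length of the window.

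For maximum error, the ideal constant $\log_2e$ goes back to de Bruijn and Erdős [6]. The lengths proportional to $1/j$ in our construction are the extremal configuration of their argument; see Brethouwer, Buijsrogge, Fokkink and Jandhyala [7, Theorem 5]. These results concern refinements of one fixed interval, where the constant is attained. Clément and Steinerberger [8] and Korsky [9] determined how evenly sums of consecutive gaps can be balanced. Their problem does not also ask for near-optimal individual gaps, which is the source of the conflict here.

The BBMRQ is a form of Kakutani's splitting procedure [10]. Iterating a general finite pattern is due to Volčič [11], and the associated tilings were studied by Smilansky and Solomon [12]. Drmota and Infusino [13] bounded the discrepancy for a fixed pattern, whereas we optimize the pattern as a function of $L$. The constants $\sigma$ and $\log_2\log_2e$ below are familiar from the redundancy of prefix codes, in the work of Gallager [14] and of Drmota and Szpankowski [15].

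## II. Multi-resolution Quantizers on Finite Windows

We write $\log$ for $\log_2$ and $|A|$ for Lebesgue measure. A *window* is a bounded interval of positive length. Fix $p\in(0,\infty]$, and let $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$, with the essential supremum for $p=\infty$. Implied constants depend only on $p$.

**Definition 1** ([1]). A *centered quantizer* partitions $\mathbb R$ into countably many bounded intervals, called cells, and maps each cell to its midpoint. A family $\{Q_s\}_{s>0}$ of centered quantizers is a *centered MRQ* if $Q_{s'}\circ Q_s=Q_{s'}$ whenever $s'\ge s$.

For a window $W$ and $X\sim\mathrm{Unif}(W)$, let $F_{Q,W}$ be the cdf of $|I\cap W|$, where $I$ is the cell containing $X$. The MRQ is *asymptotically scale-invariant* if there is a random variable $\Gamma$ such that, for each $s$,
$$\lim_{\ell\to\infty}\ \sup_{|W|\ge\ell}d_{\mathrm L}(F_{Q_s,W},F_{Q_s})=0. \tag{1}$$
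Here $F_{Q_s}$ is the cdf of $s\Gamma$, and $d_{\mathrm L}$ is the Lévy metric.

Let $\mathcal S$ be the class of asymptotically scale-invariant centered MRQs with finite log-rate, that is, with $\mathbf E\Gamma^{-1}<\infty$. The *average step* of $Q_s$ is $\bar s=s/\mathbf E\Gamma^{-1}$. As observed in [1], the cell lengths of each $Q_s$ are bounded, since arbitrarily long cells would be windows violating (1). In particular, $\Gamma$ is bounded.

Put $\nu_p=2(p+1)^{1/p}$ and $\nu_\infty=2$. Conditionally on $X\in I\cap W$,
$$\|X-Q(X)\|_p\ge|I\cap W|/\nu_p,\qquad\text{with equality if }I\subseteq W. \tag{2}$$
The ideal distribution has $\mathbf E2^U=\log e$ and $\|2^{-U}\|_p=\gamma_p$, where
$$\gamma_p=\Big(\frac{1-2^{-p}}p\log e\Big)^{1/p},\qquad\gamma_\infty=1.$$

Our first measure of loss uses the asymptotic rate and error, and limits the window length needed in (1).

**Definition 2.** The *redundancy* of an MRQ in $\mathcal S$ is
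$$\Delta_p:=\log\frac{\mathbf E[\Gamma^{-1}]\,\|\Gamma\|_p}{\gamma_p\log e}.$$
We call $Q_s$ *$(L,\epsilon)$-settled* if $d_{\mathrm L}\big(F_{Q_s,W}(\bar s\,\cdot),F_{Q_s}(\bar s\,\cdot)\big)\le\epsilon$ for every window with $|W|\ge L\bar s$. Let $\Delta_p^*(L,\epsilon)$ be the infimum of $\Delta_p$ over the MRQs in $\mathcal S$ for which every $Q_s$ is $(L,\epsilon)$-settled.

For finite $p$, the converse in [1, Corollary 11] says exactly that $\Delta_p\ge0$.

Our second measure asks for a guarantee on each window.

**Definition 3.** A centered MRQ is *$(L,\delta)$-efficient* if, for every $s>0$ and every window with $|W|\ge Ls$,
$$\|X-Q_s(X)\|_p\le\frac{\gamma_ps}{\nu_p}\qquad\text{and}\qquad N_W(s)\le2^\delta\,\frac{|W|\log e}s.$$
Here $X\sim\mathrm{Unif}(W)$, and $N_W(s)$ is the number of cells of $Q_s$ meeting $W$ in positive measure. Let $\delta_p^*(L)$ be the infimum of the $\delta$ for which such an MRQ exists.

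Thus an $(L,\delta)$-efficient MRQ is as accurate as the ideal quantizer and uses at most $\delta$ more bits.

## III. The Cost of a Split

Consider splitting a cell in proportion $\alpha:\beta$, where $\beta=1-\alpha$. Let $h(\alpha)=-\alpha\log\alpha-\beta\log\beta$, and put
$$\kappa=\log\log e-\tfrac12\approx0.02877,\qquad\sigma=1-\log e+\log\log e\approx0.08607.$$

**Definition 4.** For finite $p$, the *cost* of the split is
$$c_p(\alpha):=\frac{p+1}p\big(g_p(\alpha)-h(\alpha)\big),\qquad g_p(\alpha):=\Big(\frac{1-\alpha^{p+1}-\beta^{p+1}}{1-2^{-p}}\Big)^{1/(p+1)}.$$
For $p=\infty$, it is $c_\infty(\alpha):=1-h(\alpha)$. We also define
$$\lambda_p:=\frac{p+1}p\Big(1-\frac{p\ln2}{2^p-1}\Big),\qquad\lambda_\infty:=1,$$
$$\theta_p:=\inf_{\alpha\in(0,1),\ \alpha\ne1/2}\frac{c_p(\alpha)}{\mu(\alpha)},\qquad\mu(\alpha):=\min\{1-h(\alpha),\ \sigma,\ \alpha,\ \beta\}.$$

Halving has cost zero. The next proposition shows that every other split has positive cost.

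**Proposition 5.** *We have $c_p(\alpha)>0$ for $\alpha\ne1/2$. Moreover, $c_p/(1-h)\to\lambda_p$ as $\alpha\to1/2$, and $c_p/h\to\infty$ as $\alpha\to0$ or $1$. Consequently $0<\theta_p\le\lambda_p$. In particular cases,*
$$\theta_\infty=\lambda_\infty=1,\qquad0.598<\theta_1\le\lambda_1<0.614,\qquad0.791<\theta_2\le\lambda_2<0.807.$$

*Proof.* The case $p=\infty$ is immediate. Let $p<\infty$ and $\alpha>1/2$, write $h=h(\alpha)$, and put
$$w(y)=\alpha\mathbf 1\{\alpha<y<1\}+\beta\mathbf 1\{\beta<y<1\}-h\mathbf 1\{h/2<y<h\}.$$
Direct integration gives
$$\int y^{-2}w\,\mathrm dy=\int y^{-1}w\,\mathrm dy=0,\qquad p\int y^{p-1}w\,\mathrm dy=(1-2^{-p})(g_p^{p+1}-h^{p+1}).$$
Since $2\beta\le h\le1$, the function $w$ is negative on $(h/2,\min\{h,\alpha\})$ and nonnegative almost everywhere else. Let $A(y)$ be the affine function agreeing with $y^{p+1}$ at the ends of this interval. By strict convexity, $y^{p+1}-A(y)$ has the same sign pattern as $w$. Hence
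$$\int y^{p-1}w\,\mathrm dy=\int y^{-2}\big(y^{p+1}-A(y)\big)w\,\mathrm dy>0,$$
so $g_p>h$.

Let $z=(2\alpha-1)^2$. Taylor expansion at $z=0$ gives
$$1-h=\frac z{2\ln2}+O(z^2),\qquad1-g_p^{p+1}=\frac{p(p+1)}{2(2^p-1)}z+O(z^2). \tag{3}$$
This yields the limit $\lambda_p$, which is positive because $2^p-1>p\ln2$. As $\beta\to0$, the function $g_p$ has order $\beta^{1/(p+1)}$, while $\mu\le h\le\beta\log(e/\beta)$. The remaining general claims follow by continuity.

For $p\in\{1,2\}$ we have $g_p=(1-z)^q$ with $q=1/(p+1)$. Write $1-h=\sum_{j\ge1}a_jz^j$ and $1-g_p=\sum_{j\ge1}b_jz^j$. Then $a_j=\log e/(2j(2j-1))$, and
$$\frac{b_{j+1}}{b_j}=\frac{j-q}{j+1}>\frac{j-2j/(2j+1)}{j+1}=\frac{a_{j+1}}{a_j}.$$
So $b_j/a_j$ increases. It follows that $c_p/(1-h)$ decreases in $z$. It also follows that the coefficients $a_j-b_j$ change sign once, so that $c_p$ first increases and then decreases in $z$. We consider three ranges.

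- At $z=0.12$, we have $1-h\approx0.088382$, $c_1\approx0.052930$ and $c_2\approx0.069999$. Thus $c_p/(1-h)$ exceeds $0.5988$ for $p=1$ and $0.7919$ for $p=2$, for all $z\le0.12$.
- At $z=0.81$, we have $c_p>0.14$. Hence the minimum of $c_p$ on $[0.12,0.81]$ is at $0.12$. Since $\sigma<0.088$, the same bounds hold for $c_p/\sigma$ on this range.
- For $z\ge0.81$, we have $\beta\le0.05$ and $c_p/\beta\ge\sqrt{3.8/\beta}-\log(e/\beta)>1$. ∎

## IV. Harmonic Multi-resolution Quantizer

The following is our main theorem. Its upper bounds are proved in this section and its lower bounds in Section V.

**Theorem 6.** *Fix $p\in(0,\infty]$.*

*(a) The redundancy satisfies*
$$\theta_p\kappa\le\lim_{\epsilon\to0}\liminf_{L\to\infty}\Delta_p^*(L,\epsilon)\ln L\le\lim_{\epsilon\to0}\limsup_{L\to\infty}\Delta_p^*(L,\epsilon)\ln L\le\lambda_p\kappa.$$

*(b) As $L\to\infty$, we have $\delta_p^*(L)=\Theta(1/\log L)$. The upper bound is achieved within $\mathcal S$.*

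For maximum error, both limits in (a) equal $\log\log e-1/2$. For squared error, they lie between $0.0227$ and $0.0233$.

The construction halves cells most of the time. Occasionally it applies a short tree that turns a single phase into nearly uniform phases.

**Definition 7.** Let $r\ge2$, $M=2^r$ and $Z=\sum_{j=M}^{2M-1}1/j\le1$. Label the strings in $\{0,1\}^r$ by $M,\dots,2M-1$ in order of increasing Hamming weight, breaking ties arbitrarily. Give the string with label $j$ the length $1/(jZ)$, and lay these lengths along $[0,1)$ in lexicographic order of the strings. Grouping by prefixes gives a complete binary tree of intervals, the *harmonic tree*.

For integers $k,m\ge0$, the *pattern* with parameters $(k,m,r)$ is the binary tree obtained as follows.

1. Apply $k$ rounds of halving to $[0,1)$, and number the pieces $i=0,\dots,2^k-1$.
2. Apply $m+i$ further rounds of halving to piece $i$.
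3. Subdivide each resulting interval by a scaled copy of the harmonic tree.

Apply the pattern recursively to its own leaves. If its leftmost leaf has length $q$, the infinite trees grown from $[0,q^{-j})$, $j\ge0$, are consistent and cover $[0,\infty)$. Reflect them to cover $(-\infty,0)$, taking all intervals closed on the left. The *HMRQ* $Q_s$ maps a point to the midpoint of the largest node of length at most $s$ that contains it.

The HMRQ is a centered MRQ. We will use three properties of the harmonic tree.

**(H1)** Every split has $\alpha\in[1/3,2/3]$ and $\alpha=1/2+O(r^{-1/2})$. The first claim holds because all leaf lengths are within a factor $2$ of each other. For the second, pair the leaves below two siblings by flipping the bit in which the siblings differ. This changes the weight by one, and hence changes the label by at most $2\binom r{\lfloor r/2\rfloor}=O(M/\sqrt r)$.

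**(H2)** The label $J$ of the leaf containing a uniform point has $\mathbf P(J=j)=1/(jZ)$. Comparing sums with integrals shows that $\log J$ is within Kolmogorov distance $O(2^{-r})$ of $\mathrm{Unif}[r,r+1]$.

**(H3)** Follow a uniform point from any node down to a leaf. By the chain rule, the expected sum of $1-h(\alpha)$ along the path equals the depth of that subtree minus the entropy of its leaves. This is at most $1$, since the leaves are within a factor $2$ of each other. From the root, it equals
$$\sum_{j=M}^{2M-1}\frac1{jZ}\log\frac M{jZ}\ \longrightarrow\ \int_1^2\frac{\log e}t\log\frac{\log e}t\,\mathrm dt=\kappa\qquad(r\to\infty).$$

For a node $I$ and $X\sim\mathrm{Unif}(I)$, let $I=I_0\supset I_1\supset\cdots$ be the nodes containing $X$. Put
$$T_j=\log\frac{|I_0|}{|I_j|},\qquad Y_j=T_j-T_{j-1},\qquad V(t)=\min\{T_j-t:T_j\ge t\}.$$
If $t=\log(|I|/s)>0$, the cell of $Q_s$ containing $X$ has length $s2^{-V(t)}$. By (H1), all cells of $Q_s$ have length in $(s/3,s]$.

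**Proposition 8.** *The HMRQ belongs to $\mathcal S$, and $\Gamma\le1$. Let $v$ range over the splits of one pattern, with parent length $x_v$ and proportion $\alpha_v$, and put*
$$D=\sum_vx_v,\qquad H=\sum_vx_vh(\alpha_v),\qquad D_p=\sum_vx_vg_p(\alpha_v)^{p+1}.$$
*Then $\mathbf E\Gamma^{-1}=(D/H)\log e$, and $\mathbf E\Gamma^p=\gamma_p^pD_p/H$ for finite $p$.*

*Proof.* Start at the root of a pattern. The passages through successive patterns are i.i.d. cycles. One cycle increases $T_j$ by
$$\xi=k+m+i+\log(JZ), \tag{4}$$
where $i$ is uniform on $\{0,\dots,2^k-1\}$ and independent of $J$. We have $\mathbf E\xi=H$. The differences between values of $\xi$ include $\log(5/4)$ and $\log(3/2)$, whose ratio is irrational, so $\xi$ is non-lattice.

The key renewal theorem [16] states that $\sum_{n\ge0}\mathbf E\,\zeta(t-\xi_1-\dots-\xi_n)\to H^{-1}\int\zeta$ as $t\to\infty$, for directly Riemann integrable $\zeta$. For bounded continuous $f$, apply it to the piecewise continuous, compactly supported function $\zeta(t)=\mathbf E[f(2^{-V(t)});\,0<t\le\xi]$. This gives
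$$\mathbf Ef(2^{-V(t)})\to\frac1H\,\mathbf E\sum_{j\text{ in the first cycle}}\int_0^{Y_j}f(2^{-y})\,\mathrm dy=:\mathbf Ef(\Gamma).$$
The split $v$ contributes $x_v\log e$ to the expected sum when $f(z)=1/z$. It contributes $x_v\gamma_p^pg_p(\alpha_v)^{p+1}$ when $f(z)=z^p$.

For any $S>0$, the maximal pattern roots of length at most $S$ partition $\mathbb R$, and each is longer than $2^{-\max\xi}S$. Those contained in a window $W$ cover all but at most $2S$ of its length. Taking first $S$ and then $|W|$ large proves (1). ∎

*Proof of the upper bound in Theorem 6(a).* Let $n=\lfloor\log L\rfloor$, and choose $k=0$, $r=\lfloor\sqrt n\rfloor$ and $m=n-3r$. Then $D=m+r\sim\log L$, and $D-H\to\kappa$ by (H3). For finite $p$, (H1) and (3) give
$$D-D_p\to\frac{p(p+1)\ln2}{2^p-1}\,\kappa.$$
By Proposition 8,
$$\Delta_p=\log\frac DH+\frac1p\log\frac{D_p}H=\frac{\lambda_p\kappa+o(1)}{\ln L}.$$
For $p=\infty$, we have $\Delta_\infty\le\log(D/H)=(\kappa+o(1))/\ln L$.

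It remains to show that $Q_s$ is settled. Let $I$ be the root of a harmonic tree with $t=\log(|I|/s)>r+1$. Then $V(t)=V'(t-T_r)$, where $V'$ is the process started at a pattern root and is independent of $T_r$. By (H2), $t-T_r$ is within Kolmogorov distance $O(2^{-r})$ of the uniform distribution on a unit interval in $(0,\infty)$.

Condition on $V'$. Its jump points have spacing $1+O(r^{-1/2})$ by (H1). So for $0\le y\le1$, the set $\{V'\le y\}$ meets this unit interval in $O(1)$ intervals of total length $y+O(r^{-1/2})$. Hence $V(t)$ is within Kolmogorov distance $O(r^{-1/2})$ of $U$.

Put $S=2^{m+2r+2}s$. Consecutive harmonic roots along a path differ in length by a factor at most $2^{m+r+1}$. The maximal harmonic roots of length at most $S$ are therefore longer than $2^{r+1}s$. If $|W|\ge L\bar s\ge Ls/3$, those contained in $W$ cover all but a fraction $O(2^{-r})$ of it.

Thus $F_{Q_s,W}$ is within $O(r^{-1/2})$ of the cdf of $s2^{-U}$ in Kolmogorov distance, uniformly in $s$ and $W$. The same holds for the limit $F_{Q_s}$. The Kolmogorov distance is invariant under scaling and dominates $d_{\mathrm L}$, so every $Q_s$ is $(L,\epsilon)$-settled when $L$ is large. ∎

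Part (b) needs precision $O(1/\log L)$ at every scale. We obtain it by taking $k>0$, so that different cells reach their harmonic trees at different scales.

*Proof of the upper bound in Theorem 6(b).* Let $m$ be the largest power of two with $7m\le\log L$, and take $k=r=\log m$. By (4) and (H2), $\xi$ lies in an interval of length $m$ inside $[m,3m]$. It is within Kolmogorov distance $O(m^{-2})$ of the uniform distribution on that interval.

Let $f(z)=1/z$ or, for finite $p$, $f(z)=z^p$. Put
$$\varphi(y)=f(2^{-y})-\mathbf Ef(2^{-U}),\qquad\Xi(y)=\int_0^y\varphi,$$
so that $\Xi(1)=0$. We claim that, starting from a pattern root,
$$\mathbf E\varphi(V(t))=O(1/m)\qquad\text{for all }t>3m. \tag{5}$$

Write $V(t)=V'(t-\xi)$, where $V'$ is an independent copy of $V$, built from $T_j'$ and $Y_j'$. By (H1), $\varphi(V'(\cdot))$ has total variation $O(m)$ on any interval of length $m$. Replacing $\xi$ by a uniform variable therefore changes the expectation by $O(1/m)$. Hence, for a deterministic $\tau>0$,
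$$\mathbf E\varphi(V(t))=\frac1m\,\mathbf E\int_\tau^{\tau+m}\varphi(V'(u))\,\mathrm du+O(1/m)=\frac1m\,\mathbf E\sum_{j:\ \tau\le T'_{j-1}<\tau+m}\Xi(Y_j')+O(1/m).$$

Whether $j$ occurs in the sum is determined by the first $j-1$ steps. Given those steps, the mean of $\Xi(Y_j')$ is
$$\alpha\,\Xi(-\log\alpha)+\beta\,\Xi(-\log\beta),$$
where $\alpha$ is the proportion of the next split. This expression is smooth, symmetric about $\alpha=1/2$, and zero there. It is therefore $O(1-h(\alpha))$.

Every cycle lasts at least $m$, so the sum involves only the remainder of one cycle and part of the next. By (H3), the expected total of $1-h(\alpha)$ over these steps is at most $2$. This proves (5).

Put $S=2^{6m}s$. The maximal pattern roots of length at most $S$ are longer than $2^{3m}s$, so (5) applies to them. If $|W|\ge Ls$, those contained in $W$ cover all but a fraction $2^{1-m}$ of it. All cells have length in $(s/3,s]$. Hence (2) and (5) give
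$$N_W(s)\le\Big(1+\frac Cm\Big)\frac{|W|\log e}s,\qquad\|X-Q_s(X)\|_p\le\Big(1+\frac Cm\Big)\frac{\gamma_ps}{\nu_p},$$
for some $C=C(p)$. The error bound is automatic when $p=\infty$. The family $\{Q_{s/(1+C/m)}\}_{s>0}$ is then $(L,2\log(1+C/m))$-efficient. ∎

## V. Converse Results

The lower bounds rest on two facts. A good rate-error tradeoff limits the total cost of the splits, and spreading out the phases requires a definite cost. We express each fact through a potential function.

For the first, let
$$\psi(y)=\frac1y-\frac{y^p}{p(1-2^{-p})}+\frac{p+1}p\log y,\qquad\chi(y)=-y\psi'(y)=\frac1y+\frac{y^p}{1-2^{-p}}-\frac{p+1}p\log e.$$
For $p=\infty$, let $\psi(y)=1/y+\log y$ and $\chi(y)=1/y-\log e$. In both cases, a positive random variable $Y$ satisfies
$$\|Y\|_p\le\gamma_p\quad\Longrightarrow\quad\mathbf E\chi(Y)\le\mathbf EY^{-1}-\log e. \tag{6}$$

For the second, let
$$\phi(w)=\log w+(1/w-1)\log e,\qquad\Phi(w)=\min_{j\in\mathbb Z}\phi(2^jw).$$
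The minimum is attained when $2^jw\in[\frac12\log e,\log e]$. Inspecting $\phi$ on this interval gives the following properties.

- We have $\Phi(2w)=\Phi(w)$ and $0\le\Phi\le\sigma$, and $\Phi$ vanishes exactly at the powers of two.
- As a function of $\log w$, $\Phi$ is Lipschitz with constant $2\ln2-1<0.4$.
- For every $w>0$, we have $\mathbf E\Phi(w2^{-U})=\kappa$.

Let $\Omega\subset\mathbb R$ have finite positive measure. Let $\{\mathcal P_s\}_{a\le s\le b}$ be finite partitions of $\Omega$, up to null sets, that become finer as $s$ decreases. Break each change of partition into binary splits made at the same scale. The split $v$ then has a scale $s_v$, a parent measure $x_v$ and a proportion $\alpha_v$. For $X\sim\mathrm{Unif}(\Omega)$, let $G_s$ be the measure of the cell of $\mathcal P_s$ containing $X$. Put
$$\Psi(s)=\mathbf E\psi(G_s/s),\qquad\mathcal C(a,b)=\frac1{|\Omega|}\sum_vx_vc_p(\alpha_v).$$
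Note that $|\Omega|\,\mathbf EG_s^{-1}$ is the number of cells of $\mathcal P_s$.

**Proposition 9.** *If $p=\infty$, assume that $G_s\le s$ for all $s\in[a,b]$. Then*
$$\mathcal C(a,b)\le\Psi(a)-\Psi(b)+\int_a^b\mathbf E\chi(G_s/s)\,\frac{\mathrm ds}s. \tag{7}$$
*Moreover, for every positive function $\rho$ that is constant on each cell of $\mathcal P_b$,*
$$\theta_p\,\mathbf E\big[\Phi(G_a/\rho)-\Phi(G_b/\rho)\big]\le\mathcal C(a,b). \tag{8}$$

*Proof.* Between splits, $s\Psi'(s)=\mathbf E\chi(G_s/s)$. For finite $p$, splitting a cell of measure $x$ at scale $s$ increases $|\Omega|\Psi$ by
$$s+\frac{(xg_p(\alpha))^{p+1}}{ps^p}-\frac{p+1}p\,xh(\alpha)\ \ge\ xc_p(\alpha),$$
by the weighted AM–GM inequality. For $p=\infty$, the increase is $s-xh(\alpha)\ge xc_\infty(\alpha)$. Summing gives (7).

For (8), it suffices to prove that
$$\alpha\Phi(\alpha w)+\beta\Phi(\beta w)-\Phi(w)\le\mu(\alpha), \tag{9}$$
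since we can then take $w=x_v/\rho$, multiply by $x_v$ and sum. By periodicity, assume that $\Phi(w)=\phi(w)$. The left side of (9) is at most
$$\alpha\phi(2\alpha w)+\beta\phi(2\beta w)-\phi(w)=1-h(\alpha).$$
It is also at most $\sigma$. By the Lipschitz bound, it is at most
$$\beta\sigma+0.4\,\alpha\log(1/\alpha)\le\beta(\sigma+0.4\log e)<\beta.$$
By symmetry, it is at most $\alpha$. ∎

The next theorem implies the lower bound in Theorem 6(a). It needs settling at only one scale.

**Theorem 10.** *For each $p\in(0,\infty]$, there is a function $\omega_p$ with $\omega_p(\epsilon)\to0$ as $\epsilon\to0$ such that the following holds. Let $L\ge1$ and $0<\epsilon<1$. If an MRQ in $\mathcal S$ has $\Delta_p<1$ and at least one of its quantizers is $(L,\epsilon)$-settled, then*
$$2^{\Delta_p}-1\ge\frac{\theta_p(\kappa-\omega_p(\epsilon))}{\log(2L/\epsilon)}.$$

*Proof.* Fix $K\in(2^{\Delta_p},2)$. Multiply the parameter $s$ by a constant so that $\mathbf E\Gamma^{-1}=K\log e$. Then $\|\Gamma\|_p<\gamma_p$. Let $\mathcal P_s$ be the partition of $W=[0,\ell]$ induced by $Q_s$, so that $G_s/s\to\Gamma$ in distribution as $\ell\to\infty$.

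*Step 1: passing to the limit.* We show that, for fixed $a<b$ and uniformly over $\rho$ as in (8),
$$\theta_p\,\mathbf E\big[\Phi(G_a/\rho)-\Phi(G_b/\rho)\big]\le(K-1)\log(b/a)+o(1). \tag{10}$$
Convergence in distribution does not control the number of very short cells, so we first discard them. For fixed $\tau>0$, the portmanteau theorem gives
$$\limsup_{\ell\to\infty}\mathbf E[s/G_s;\ G_s\ge\tau]\le K\log e.$$
Let $\tau=\tau(\ell)\to0$ so slowly that this still holds on a countable dense set of $s\in[a,b]$ containing $a$. Discard the cells of $\mathcal P_a$ shorter than $\tau$. They have total length $o(\ell)$, because $\Gamma>0$ almost surely.

If $p=\infty$, also discard the points where $G_s>s$ for some $s\in[a,b]$. These too have measure $o(\ell)$. Indeed, take a finite geometric grid in $[a,b]$ with ratio $q<1/\|\Gamma\|_\infty$. Each such point has $G_{s'}>s'/q$ at some grid point $s'$, and this event has vanishing probability.

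Let $\Omega$ be what remains, and let $\tilde G_s$ be the measure of the intersection of the current cell with $\Omega$. We have $\mathbf E[1-\tilde G_s/G_s]=1-|\Omega|/\ell\to0$, so $\tilde G_s/G_s\to1$ in probability. Every cell meeting $\Omega$ has length at least $\tau$. Counting cells therefore gives
$$\limsup_{\ell\to\infty}\mathbf E[s/\tilde G_s\mid X\in\Omega]\le K\log e=\mathbf E\Gamma^{-1}.$$
This holds on the dense set, and then for all $s\in[a,b]$ by monotonicity of the count. Together with convergence in distribution, it shows that $s/\tilde G_s$ is uniformly integrable along any sequence $\ell\to\infty$, given $X\in\Omega$. Also, $\tilde G_s$ is bounded above.

Now apply Proposition 9 on $\Omega$. Both $\Psi(a)$ and $\Psi(b)$ tend to $\mathbf E\psi(\Gamma)$. The integrand in (7) is uniformly bounded, by monotonicity of the count. It tends to $\mathbf E\chi(\Gamma)$, which is at most $(K-1)\log e$ by (6). This proves (10) for $\tilde G$ on $\Omega$. Since $\Phi$ is bounded and Lipschitz in $\log w$, it also holds for $G$ on $W$.

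*Step 2: the limiting phases are spread out.* For constant $\rho$, (10) gives
$$\theta_p\big(\mathbf E\Phi(a\Gamma/\rho)-\mathbf E\Phi(b\Gamma/\rho)\big)\le(K-1)\log(b/a).$$
Taking $b=2a$ shows that $K\ge1$. Taking $a=b2^{-U}$, with $U$ independent of $\Gamma$, and averaging gives
$$\mathbf E\Phi(w\Gamma)\ge\kappa-(K-1)/\theta_p\qquad\text{for every }w>0. \tag{11}$$

*Step 3: transfer to a window.* Let $\mathcal F$ be the set of laws of positive random variables $Y$ with $\mathbf EY^{-1}\le1$ and $\|Y\|_p\le3$. It is tight on $(0,\infty)$ and contains the law of $s\Gamma/\bar s$. Define
$$\omega(\epsilon)=\sup\Big|\int\Phi(wz)\,\mathrm d(F-F')(z)\Big|,$$
where the supremum is over $w>0$, $F\in\mathcal F$, and laws $F'$ on $(0,\infty)$ with $d_{\mathrm L}(F,F')\le\epsilon$.

Then $\omega(\epsilon)\to0$. To see this, restrict $w$ to $[1,2]$ by periodicity. Any sequence of triples $(w,F,F')$ with $\epsilon\to0$ has a subsequence along which $w$ converges and $F,F'$ have a common weak limit on $(0,\infty)$. The integral tends to zero along that subsequence.

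*Step 4: coarse cells as windows.* Let $Q_a$ be $(L,\epsilon)$-settled, with average step $\bar a$. Take $b=La/\epsilon$ and $\rho=G_b$ in (10), so that $\Phi(G_b/\rho)=0$. By Markov's inequality applied to $\Gamma^{-1}$,
$$\limsup_{\ell\to\infty}\mathbf P(G_b<L\bar a)\le\mathbf P(b\Gamma\le L\bar a)\le\epsilon.$$
Every cell $I\in\mathcal P_b$ with $|I|\ge L\bar a$ is a window to which the settling hypothesis applies. By (11) and Step 3,
$$\mathbf E\big[\Phi(G_a/|I|)\mid X\in I\big]\ge\kappa-\omega(\epsilon)-(K-1)/\theta_p.$$
Since $\Phi\ge0$, (10) now yields
$$\theta_p\big(\kappa-\omega(\epsilon)-\epsilon\kappa\big)-(K-1)\le(K-1)\log(L/\epsilon).$$
Put $\omega_p(\epsilon)=\omega(\epsilon)+\epsilon\kappa$, and let $K\downarrow2^{\Delta_p}$. ∎

**Corollary 11** (Li's conjecture). *Every MRQ in $\mathcal S$ has $\Delta_p>0$ for every $p\in(0,\infty]$. In particular, no asymptotically scale-invariant centered MRQ has $\Gamma$ distributed as $2^{-U}$.*

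*Proof.* We may assume that $\Delta_p<1$. Choose $\epsilon$ with $\omega_p(\epsilon)<\kappa$. By (1), $Q_1$ is $(L,\epsilon)$-settled for some finite $L$, so Theorem 10 gives $\Delta_p>0$. The distribution of $2^{-U}$ has finite log-rate and would give $\Delta_p=0$. ∎

We turn to efficient MRQs. Suppose that an MRQ is $(L,\delta)$-efficient with $0\le\delta\le1$, and write $K=2^\delta$. Consider its partitions of a window $W$ with $|W|\ge Lb$. By (2), for $s\le b$,
$$\mathbf E[s/G_s]\le K\log e,\qquad\|G_s/s\|_p\le\gamma_p. \tag{12}$$
By Jensen's inequality, these bounds also give $-\log(2\log e)\le\mathbf E\log(G_s/s)\le0$. Thus $\Psi(s)=O(1)$. Combining (6) and (7), we obtain
$$\mathcal C(a,b)+\int_a^b\Big(\frac{K\log e}s-\frac{N_W(s)}{|W|}\Big)\mathrm ds\le(K-1)\log\frac ba+O(1). \tag{13}$$
Both terms on the left are nonnegative. The next theorem completes the proof of Theorem 6.

**Theorem 12.** *For each $p\in(0,\infty]$ there is $c>0$ such that every $(L,\delta)$-efficient centered MRQ with $L\ge1$ has $\delta\ge c/\log(12L)$.*

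*Proof.* We may assume that $0\le\delta\le1$, since increasing $\delta$ preserves efficiency. There are constants $y_0,\eta,B>0$, depending only on $p$, such that
$$\chi(y)\ge2\eta-B\,\Phi(y/y_0) \tag{14}$$
for all $y>0$, or for all $0<y\le1$ if $p=\infty$.

For finite $p$, take $y_0=1$. The function $\chi$ is strictly convex in $\log y$, with $\chi(1/2)=\chi(1)$ and $\mathbf E\chi(2^{-U})=0$. Hence $\chi(1)>0$, and $\chi\ge\chi(1)/2$ outside a compact subset of $(1/2,1)$. On that subset, $\Phi$ is bounded away from zero.

For $p=\infty$, take $y_0=0.6$. Then $\chi>0.09$ on $(0,0.65]$, and $\Phi(y/y_0)$ is bounded away from zero on $[0.65,1]$.

If $(K-1)\log e>\eta$, we are done, so assume otherwise. Let $W=[0,L]$, $b\le1$ and $a=b/(12L)$. By (12), the cells of $\mathcal P_b$ shorter than $b/6$ cover at most a fraction $(K\log e)/6<1/2$ of $W$.

For each remaining cell $I$, choose $s\in(a,2a]$ such that $y_0s/|I|$ is an integer power of two. Then $|I|\ge Ls$, so (12) holds on the window $I$ at scale $s$. By (6) and (14),
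$$\mathbf E\big[\Phi(G_s/|I|)\mid X\in I\big]\ge\eta/B.$$
Apply (8) on $I$ with $\rho=|I|$. The splits inside $I$ between scales $s$ and $b$ then have $\sum x_vc_p(\alpha_v)\ge\theta_p\eta|I|/B$. Summing over $I$ gives $\mathcal C(a,b)\ge\theta_p\eta/(2B)$.

Add this bound over $j$ consecutive ranges of scales, starting from $b=1$. By (13),
$$j\,\frac{\theta_p\eta}{2B}\le j(K-1)\log(12L)+O(1).$$
Dividing by $j$ and letting $j\to\infty$ proves the theorem. ∎

Finally, we show that a fixed bias cannot achieve this order. Let $Q_s^\alpha$ be the BBMRQ of [1]. We use only that $[0,1)$ is a node of its tree, and that every node longer than $s$ is split in proportion $\alpha:\beta$.

**Proposition 13.** *For each $p\in(0,\infty]$ there are $c,L_0>0$ with the following property. If $L\ge L_0$, $\alpha\in(0,1)$, $t>0$, and the family $\{Q^\alpha_{ts}\}_{s>0}$ is $(L,\delta)$-efficient, then $\delta\ge c/\sqrt{\log L}$.*

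*Proof.* We may assume that $0\le\delta\le\delta_0$ for a small constant $\delta_0(p)$. Take $W=[0,1)$ and $b=1/L$. By the chain rule, $\sum_vx_vh(\alpha)$ is the entropy of $\mathcal P_a$ minus that of $\mathcal P_b$. The former is at least $\log(1/(ta))$.

Letting $a\to0$ in (13) therefore gives $c_p(\alpha)/h(\alpha)\le K-1$. For small $\delta_0$, Proposition 5 forces $\alpha\in[1/3,2/3]$. The cell lengths then lie in $(ts/3,ts]$ for small $s$, so (12) gives $1/3\le t\le3$.

Now take $a=L^{-5}$, $n=\log L$ and $A=K\log e<3$. The integral in (13) is the area between the graphs of $N_W(s)$ and $A/s$. Suppose that $N_W$ drops from $N$ to $N-q$ at a scale $s_*\in(a,b/9)$. Then $N\le A/s_*$ and $N-q\ge1/(3s_*)$. The set
$$\{(s,y):\ N-q<y<N,\ s_*<s<A/y\}$$
lies between the two graphs, within $a<s<b$. Its area is at least
$$\int_{N-q}^N\Big(\frac Ay-\frac AN\Big)\mathrm dy\ge\frac{Aq^2}{2N^2}\ge\frac{(qs_*)^2}6.$$
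Different jumps give disjoint sets.

Generation $k$ contains $\binom kj$ nodes of length $\alpha^j\beta^{k-j}$, all of which split at the scale $\alpha^j\beta^{k-j}/t$. For $2n\le k\le3n$, these lengths lie between $L^{-4.8}$ and $L^{-1.1}$, so the scale lies in $(a,b/9)$ when $L$ is large. These nodes contribute at least $P_{k,j}/3$ to $qs_*$, where $P_{k,j}=\binom kj\alpha^j\beta^{k-j}$. If several such groups split at the same scale, the square of their total contribution is at least the sum of the squares.

By Chebyshev's inequality, the at most $2\sqrt k+1$ values of $j$ within $\sqrt k$ of $k\alpha$ carry probability at least $3/4$. By Cauchy–Schwarz, $\sum_jP_{k,j}^2=\Omega(k^{-1/2})$. Summing over $k$, the area is $\Omega(\sqrt n)$. By (13), it is also at most $4(K-1)n+O(1)$. Hence $K-1=\Omega(n^{-1/2})$. ∎

We have not determined the exact constant in Theorem 6(a) for finite $p$, nor the constant in Theorem 6(b). The lower bounds use coarse cells as windows, so they do not cover quantizers whose cells are not intervals.
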